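# Local Computation of Correlated Equilibria in Extensive-Form Games Is Doubly Exponential in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an Extensive-Form Correlated Equilibrium (EFCE) of an imperfect-information game takes a number of samples at least linear in the number $X$ of information sets. A mediator, however, only has to issue the few recommendations that are requested during play. One may hope to compute each of them on demand by a small search, as sparse sampling does under perfect information.

This paper determines the cost of such a search, measured by a number of simulator calls that may not depend on $X$. We work with the $K$-EFCE hierarchy of Song, Mei and Bai. Fix the horizon and a number $m\ge3$ of players, and suppose there are $A$ actions with $\log A\ge\varepsilon^{-2}$. One recommendation of an $\varepsilon$-approximate $K$-EFCE then costs $\exp((\log A)^{\Theta(1/\varepsilon)})$ calls for every $K\ge1$. For coarse correlated equilibria ($K=0$), $\exp((\log A)^{O(1)})$ calls suffice. The main result is the lower bound, which is unconditional and holds already in one-step games. The same construction shows that uncoupled dynamics need $(\log A)^{\Omega(1/\varepsilon)}$ rounds to reach an $\varepsilon$-correlated equilibrium of a many-player game, even if players who interact may exchange arbitrary messages. Thus the exponential dependence on $1/\varepsilon$ in recent swap regret algorithms cannot be avoided in self-play.

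## 1 Introduction

This paper studies how much of an Imperfect-Information Extensive-Form Game (IIEFG) must be examined in order to play an equilibrium of it. In multi-player general-sum IIEFGs, a standard tractable solution concept is the Extensive-Form Correlated Equilibrium (EFCE) of von Stengel and Forges (2008). A mediator privately recommends an action whenever an information set is visited, and no player can profit from disobeying.

Song, Mei and Bai (2022) placed the EFCE in a hierarchy. In a $K$-EFCE, a player keeps seeing recommendations until she has disobeyed $K$ times. The case $K=0$ is the coarse correlated equilibrium, and $K=1$ is the EFCE. For a fixed horizon and number of players, they learn an $\varepsilon$-approximate $K$-EFCE from $\widetilde O(XA^{K+1}/\varepsilon^2)$ episodes, where each player has $X$ information sets and $A$ actions. In this bound, the step from $K=0$ to $K=1$ costs only a factor of $A$.

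However, $X$ is enormous in the games that motivate this theory, and no learner can avoid the linear dependence on it (Bai et al., 2022). The usual remedy is to search from the current decision point and never compute the whole policy. Under perfect information, such a search can have a cost that is independent of the number of states and, for a fixed horizon, polynomial in $1/\varepsilon$ (Kearns et al., 2000, 2002). The EFCE seems well suited to this approach, because its recommendations are revealed one at a time. This raises the question: *what does a single recommendation cost, and how does the cost depend on $K$?*

We answer this question. Our contributions are the following.

- We define *local mediators*, which compute recommendations on demand from a simulator (Section 3). For a fixed horizon, a fixed $m\ge3$ and large $A$, their optimal cost is $\exp((\log A)^{\Theta(1/\varepsilon)})$ for every $K\ge1$. For $K=0$, the exponent of $\log A$ does not depend on $\varepsilon$.
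- We give a local mediator that attains these bounds (Section 4). It runs one learner per step of the game in nested loops, and evaluates the learners recursively.
- Our main result is the matching lower bound (Section 5). It holds in one-step games, even if everything except the rewards is known. With two players and $\varepsilon=\Theta(1/\log\log X)$, one recommendation can require $X/(\log\log X)^{O(1)}$ queries. In the same games, $\exp((\log\log X)^{O(1)})$ queries suffice for $K=0$.
- As a consequence, uncoupled dynamics in many-player games need $(\log A)^{\Omega(1/\varepsilon)}$ rounds to reach an $\varepsilon$-correlated equilibrium. This matches the algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024a) up to the constant in the exponent.

The main technical tool is a *counter game*, in which $\varepsilon$-approximate obedience forces the players to run a counter with $\Omega(1/\varepsilon)$ digits to its end.

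### 1.1 Related work

**Learning correlated equilibria in IIEFGs.** Celli et al. (2020) and Morrill et al. (2021) give no-regret dynamics based on counterfactual regret (Zinkevich et al., 2007), and Song et al. (2022) treat bandit feedback. Dudík and Gordon (2009) give a sampling method for succinct games. Zhang and Sandholm (2024) relate the EFCE to notions in which recommendations continue after a deviation. These works compute an equilibrium of the entire game.

**Search and local computation.** Zhang and Sandholm (2021) search only among states within a low order of knowledge of the current information set. Becker and Sunberg (2025) remove the direct dependence on the number of states, for finite observation sets. Our model is a local computation algorithm in the sense of Rubinfeld et al. (2011). Simulating an iterative algorithm by recursive queries goes back to Parnas and Ron (2007). For maximum matching, Behnezhad et al. (2023) prove a local lower bound that is singly exponential in $1/\varepsilon$.

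**Swap regret.** Dagan et al. (2024) and Peng and Rubinstein (2024a) reach swap regret $\varepsilon$ in $(\log A/\varepsilon)^{O(1/\varepsilon)}$ rounds. Peng and Rubinstein (2024b) obtain this rate in Bayesian games with any number of types, which is the closest precursor of our upper bound. The lower bounds in the first two papers, and those of Daskalakis et al. (2024) and Anagnostides et al. (2026) for tree-form regret, are proved against an adversary. They do not restrict players who cooperate to find an equilibrium. Peng and Rubinstein (2024b) prove iteration lower bounds for polynomial-time dynamics under a complexity assumption. Our bound needs neither an adversary nor an assumption.

**Sources of our techniques.** Searching a long computation for the place where agreement ends is the idea behind refereed games (Feige and Kilian, 1997). There the search takes many rounds of interaction, whereas here obedience constraints enforce it in one simultaneous move. Our chain of keys resembles the verifiable lines of Bitansky et al. (2015). Hiding a solution from local algorithms by sparse linear equations follows Bogdanov et al. (2002).

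## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2.

**Games.** We use the model of Song et al. (2022). There are $m$ players, $H$ steps, and finitely many states. Each player has action set $[A]$, with $A\ge2$. The first state is $s_1\sim p_0$, and the joint action $\mathbf a_h$ leads to $s_{h+1}\sim p_h(\cdot\mid s_h,\mathbf a_h)$. Player $i$ observes only her information set (infoset) $x_i(s_h)$.

A state determines all earlier states and joint actions (tree structure). An infoset determines its owner's earlier infosets and actions (perfect recall). We write $p_{1:h}(s_h)>0$ for the product of the chance probabilities on the path to $s_h$.

Player $i$ receives a final reward $r_i(s_H,\mathbf a_H)\in[0,1]$. Per-step rewards can be put in this form by summing them and dividing by $H$. When $H=1$ the game is a Bayesian game, and we call the infosets *types*.

**$K$-EFCE.** A correlated policy $\bar\pi$ is a distribution over product policies $\pi=(\pi_i)_{i\in[m]}$. The mediator draws $\pi\sim\bar\pi$ and recommends $b_h\sim\pi_i(\cdot\mid x_{i,h})$ at each visited infoset. A *$K$-EFCE modification* is a rule $\phi(x_{i,h},b_{1:h})\in[A]$ that ignores all recommendations issued after its $K$-th disobedience. For $K=0$ it ignores all of them.

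We call $\bar\pi$ an *$\varepsilon$-approximate $K$-EFCE* if no such modification raises a player's expected reward by more than $\varepsilon$. When $H=1$ and $K\ge1$, a modification is any map from a type and a recommendation to an action.

**Online learners.** A learner $\mathcal L$ with horizon $T$ maps past reward vectors $u^1,\dots,u^{t-1}\in[0,1]^A$ deterministically to a distribution $\pi^t$ on $[A]$. For $\psi:[A]\to[A]$, let $\psi\diamond\pi$ be the image of $\pi$ under $\psi$. The learner has *swap regret* $\rho$ if
$$\frac1T\sum_{t=1}^T\langle\psi\diamond\pi^t-\pi^t,u^t\rangle\le\rho$$
for every reward sequence and every $\psi$. It has *external regret* $\rho$ if this holds for all constant $\psi$.

**Fact 1.** *For $\rho\le1/2$, there is a learner with external regret $\rho$ and horizon $O(\log A/\rho^2)$ (Freund and Schapire, 1997). There is also a learner with swap regret $\rho$ and horizon $(\log A/\rho)^{O(1/\rho)}$ (Dagan et al., 2024; Peng and Rubinstein, 2024a).*

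**Query protocol.** A simulator answers two kinds of queries.

- $\mathsf{Step}(s_h,\mathbf a)$ returns a sample of the next state, or the rewards if $h=H$.
- $\mathsf{Resample}(x)$ returns a state $s$ of the infoset $x$, with probability proportional to $p_{1:h}(s)$.

A state is returned together with its history and the infosets along it. The second query is a form of the determinization used in information set search (Cowling et al., 2012).

## 3 Local mediators

### 3.1 Definition

**Definition 2** (Local mediator). A *local mediator of cost $Q$* draws a seed, independently of the game, before play begins. Given the seed, a player and one of her infosets, it makes at most $Q$ queries and returns an action. It may use fresh randomness at each invocation. For a fixed seed, the laws of its outputs form a product policy. The mediator *implements* the correlated policy obtained by drawing the seed.

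We place no limit on computation or on the length of the seed. Let $Q_K(m,H,A,\varepsilon)$ be the least cost of a local mediator that implements an $\varepsilon$-approximate $K$-EFCE in every game with these parameters, however many infosets it has.

### 3.2 The cost of $K$-EFCE

**Theorem 3** (Cost of one recommendation). *Fix $m\ge3$ and $H\ge1$. For all sufficiently small $\varepsilon$ and all $A$ with $\log A\ge\varepsilon^{-2}$,*
$$\log Q_K(m,H,A,\varepsilon)=(\log A)^{\Theta(1/\varepsilon)}\qquad\text{for every }1\le K\le\infty,$$
*whereas $\log Q_0(m,H,A,\varepsilon)\le(\log A)^{O(1)}$. The hidden constants depend only on $m$ and $H$.*

At this scale, the hierarchy has one jump, between $K=0$ and $K=1$. For example, take $\log A=\Theta(\varepsilon^{-2})$. Coarse correlation then costs $\exp(\mathrm{poly}(1/\varepsilon))$, while every higher level costs $\exp(\exp(\widetilde\Theta(1/\varepsilon)))$. Theorem 3 follows from Theorems 4 and 6 below; see Appendix C.5.

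## 4 Computing $K$-EFCE locally

**Algorithm description.** Fix a learner $\mathcal L$ with horizon $T$ and an integer $R$. The seed is a uniform vector $t_{1:H}\in[T]^H$. At an infoset $x$ of player $i$ at step $h$, the mediator returns $\mathsf{Rec}(i,x,t_{1:h})$ from Algorithm 1. In effect, the learners of step $h$ restart whenever the policies of an earlier step change.

> **Algorithm 1** (Nested local search). Every call uses fresh randomness.
>
> $\mathsf{Rec}(i,x,t_{1:h})$:
> 1. For $t=1,\dots,t_h-1$, set $\hat u^t\leftarrow\mathsf{Est}(i,x,(t_{1:h-1},t))$.
> 2. Return an action drawn from $\mathcal L(\hat u^1,\dots,\hat u^{t_h-1})$.
>
> $\mathsf{Est}(i,x,t_{1:h})$:
> 1. Draw $s_h\leftarrow\mathsf{Resample}(x)$. For all $h'<h$ and $i'\ne i$, call $\mathsf{Rec}(i',x_{i'}(s_{h'}),t_{1:h'})$. Accept $s_h$ if every call returns the action recorded in the history of $s_h$.
> 2. Repeat step 1 until a state is accepted. After $R$ failed trials, return the zero vector.
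> 3. For each $a\in[A]$, draw $t_{h+1:H}$ uniformly and play the game out from $s_h$. Player $i$ takes $a$ at step $h$. Every other move at a step $h'\ge h$ is supplied by $\mathsf{Rec}$ with index $t_{1:h'}$. Let $\hat u(a)$ be player $i$'s reward.
> 4. Return $\hat u$.

**Theoretical guarantee.**

**Theorem 4** (Upper bound). *Let $\mathcal L$ have horizon $T$ and swap regret $\varepsilon/(2H)$, and let $R=\lceil2HA^{mH}/\varepsilon\rceil$. Then Algorithm 1 implements an $\varepsilon$-approximate $K$-EFCE for all $K$ simultaneously, at cost at most*
$$\big(2mHT(R+A)\big)^{HT^H}.$$
*If $\mathcal L$ only has external regret $\varepsilon/(2H)$, the same holds for $K=0$.*

**Proof overview.** As in Song et al. (2022), we split the gain of a modification into local regrets, each weighted by the probability of a recommendation history. In their algorithm these weights change over time. In ours, the weights at step $h$ depend only on $t_{1:h-1}$, so they stay constant while the learners of step $h$ run. They also sum to one, so no factor of $X$ appears. The proof is in Appendix A.

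## 5 A lower bound for $K\ge1$

Throughout this section, $n\ge1$, and either $m=3$ and $B\ge2$, or $m=B=2$. Put $N=B^n$ and $\mathcal D=\{0,\dots,B-1\}$.

In the hard game, each type has a secret key for each *level* $0,\dots,N-1$. The rewards can test two players' keys against each other only if their levels are equal or adjacent. An action contains fewer than $nB$ keys. We first describe the incentives in an idealized game, where an action simply records which of its keys are correct.

**The counter game.** A *position* is a level $j=(j_1,\dots,j_n)$, written in base $B$ with the most significant digit first. For $c\in\mathcal D\setminus\{0\}$, *checkpoint $c$ at depth $k$* of $j$ is the level $(j_1,\dots,j_{k-1},c,0,\dots,0)$.

If $j>0$, then $j$ is one of its own checkpoints. If $j<N-1$, then so is $j+1$: it is checkpoint $j_k+1$ at the last depth $k$ with $j_k<B-1$.

An action of player $i$ has three parts:

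- a position $j_i=(j_{i,1},\dots,j_{i,n})$;
- sets $\tau_{i,1},\dots,\tau_{i,n}\subseteq\mathcal D$, each containing $0$, which list the checkpoints she *holds* at each depth;
- a *flag* $(f_i,c_i)\in[n]\times\mathcal D$.

The depths $k=1,2,\dots$ are examined in order. At depth $k$, put
$$\hat\tau_{i,k}=\tau_{i,k}\cap\bigcup_{i'\ne i}\tau_{i',k},\qquad C_k=\bigcap_i\hat\tau_{i,k}=\bigcap_i\tau_{i,k}.$$
Thus $\hat\tau_{i,k}$ lists the checkpoints of player $i$ that another player confirms. Depth $k$ is *passed* if all digits $j_{i,k}$ are equal and this digit lies in $C_k$. Let $\kappa$ be the first depth that is not passed, or $n+1$ if there is none. The depths $k\le\min(\kappa,n)$ are *reached*. At a reached depth, all players have the same checkpoints.

Player $i$ *leads* if $\kappa\le n$, $j_{i,\kappa}\in C_\kappa$ and $j_{i,\kappa}=\max_{i'}j_{i',\kappa}$. Her flag is *useful* if one of the following holds:

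- (a) $f_i<\kappa$, $c_i\in C_{f_i}$ and $c_i>j_{i,f_i}$;
- (b) $f_i=\kappa$, $c_i\in C_\kappa$ and $c_i\ge\max_{i'}j_{i',\kappa}>j_{i,\kappa}$.

Her score is
$$U_i=P_i+\sum_{k\text{ reached}}W_{i,k}+\mathbf 1\{\text{her flag is useful}\}+n\sum_{i'\ne i}F_{i,i'}.\tag{1}$$
The term $P_i$ rewards progress:
$$P_i=\begin{cases}14n-5\kappa&\text{if $i$ leads},\\ 3\kappa+\mathbf 1\{j_{i,\kappa}\in C_\kappa\}&\text{if $\kappa\le n$ and $i$ does not lead},\\ 3\kappa+\mathbf 1\{j_i<N-1\text{ and $i$ holds }j_i+1\}&\text{if }\kappa=n+1.\end{cases}$$
The term $W_{i,k}$ pushes the players to hold the same checkpoints:
$$W_{i,k}=\mathbf 1\{C_k\ne\{0\}\}+\mathbf 1\{\hat\tau_{i,k}\ne C_k\}+\mathbf 1\Big\{\hat\tau_{i,k}=\bigcup_{i'}\hat\tau_{i',k}\Big\}.$$
The term $F_{i,i'}$ rewards player $i$ for holding the checkpoint flagged by $i'$:
$$F_{i,i'}=\begin{cases}\mathbf 1\{c_{i'}\in\hat\tau_{i,f_{i'}}\}&\text{if }f_{i'}\le\kappa,\\ \mathbf 1\{i\text{ leads}\}&\text{if }f_{i'}>\kappa.\end{cases}$$
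A leader scores at most $16n-2\kappa+1$, and any other player scores at most $8n+5$. Hence $0\le U_i\le16n$.

**Lemma 5** (Obedience runs the counter to its end). *Consider a distribution over action profiles of the counter game. Suppose that no player can raise her expected score by more than $\eta$ by applying a map to her own action. Then, with probability at least $1-60\eta$, player 1 is at position $N-1$ and holds level $N-1$.*

**Theoretical guarantee.** Replacing the sets $\tau_{i,k}$ by actual keys gives our main result.

**Theorem 6** (Lower bound). *For $m,B,n$ as above, there is a family of $m$-player one-step games that differ only in their rewards and have the following properties.*

1. *Each player has $2^{O(nB\log(nB))}$ actions and $X=2^{B^n}\cdot(nB)^{O(1)}$ types.*
2. *Any local mediator that implements a $(10^{-4}/n)$-approximate $1$-EFCE in every game of the family has cost at least $2^{B^n}$.*

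*The second property holds even if the mediator knows the family and each query reveals the whole reward table of a state of its choice.*

Take $m=B=2$, so that $n=\Theta(\log\log X)$. At accuracy $\Theta(1/\log\log X)$, one recommendation then needs $X/(\log\log X)^{O(1)}$ queries. By Theorem 4 and Fact 1, a coarse correlated equilibrium of the same games and accuracy costs only $\exp((\log\log X)^{O(1)})$.

**Uncoupled dynamics.** A *network game* is a normal-form game with a graph on the players. Each payoff lies in $[0,1]$ and depends only on the actions of the player and her neighbors. An $\varepsilon$-correlated equilibrium is a distribution over action profiles at which no player gains more than $\varepsilon$ by applying a map to her own action.

In a *local dynamic*, each player knows the graph and her own payoff function, and the players may share randomness. In each round, every player chooses a mixed action and then exchanges arbitrary messages with her neighbors, as in the model of Linial (1992). This includes all dynamics in which a player observes her own vector of expected payoffs. The *empirical play* is the uniform mixture of the product distributions played.

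**Corollary 7** (Self-play lower bound). *Let $\varepsilon$ be sufficiently small and $\log A\ge\varepsilon^{-2}$. Suppose that, in every network game with $A$ actions and degree at most $(\log A)^2$, the empirical play of a local dynamic after $T$ rounds is an $\varepsilon$-correlated equilibrium with probability at least $1/2$. Then $T\ge(\log A)^{\Omega(1/\varepsilon)}$.*

By Fact 1, $(\log A)^{O(1/\varepsilon)}$ rounds suffice, so the exponent is tight up to a constant. The hard games have a number of players exponential in this bound. The corollary therefore concerns rates that, like those of Fact 1, do not depend on the number of players.

**Proof overview.** The key of a high level is expensive to compute, so a cheap mediator can hold only low levels. If it puts all players at one low position $j$, a player reads $j$ from her recommendation and gains by adding the key of $j+1$. This step uses $K\ge1$.

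The mediator could instead blur the position by making the players disagree. Lemma 5 shows that every kind of disagreement yields a profitable deviation. The delicate deviation is to move to a higher checkpoint, which may gain only $1$ and may lose $\Theta(n)$. The flag lets a player announce that checkpoint first, and the weight $n$ in (1) makes the others hold it with high probability. This is why scores of size $O(n)$ suffice.

To realize the counter game, we place the types on a sparse hypergraph and test keys by linear equations. Incorrect keys rarely pass, yet determining one key of level $N-1$ requires the equations of at least $2^N$ states. Lemma 5 is proved in Appendix B, and the other results in Appendix C.

## 6 Conclusion

Correlated equilibria can be played at a cost independent of the number of infosets. With enough actions, that cost is doubly exponential in $1/\varepsilon$ as soon as a player may react to one recommendation. The same obstruction shows that the fast swap regret algorithms have the right order of exponent in self-play. We leave open the optimal dependence on $H$, and whether two players already force $\log Q_1\ge(\log A)^{\Omega(1/\varepsilon)}$, since our two-player bound is $2^{\Omega(1/\varepsilon)}$. It is also open whether a comparable round lower bound holds with few players and short messages.

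## References

- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.
- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
- T. Becker, Z. Sunberg. Bridging the gap between partially observable stochastic games and sparse POMDP methods. AAMAS, 2025.
- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. FOCS, 2023.
- N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS, 2015.
- A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS, 2002.
- A. Celli, A. Marchesi, G. Farina, N. Gatti. No-regret learning dynamics for extensive-form correlated equilibrium. NeurIPS, 2020.
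- P. Cowling, E. Powley, D. Whitehouse. Information set Monte Carlo tree search. IEEE Transactions on Computational Intelligence and AI in Games, 2012.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. STOC, 2024.
- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.
- M. Dudík, G. Gordon. A sampling-based approach to computing equilibria in succinct extensive-form games. UAI, 2009.
- U. Feige, J. Kilian. Making games short. STOC, 1997.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 1997.
- M. Kearns, Y. Mansour, S. Singh. Fast planning in stochastic games. UAI, 2000.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
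- N. Linial. Locality in distributed graph algorithms. SIAM Journal on Computing, 1992.
- D. Morrill, R. D'Orazio, M. Lanctot, J. Wright, M. Bowling, A. Greenwald. Efficient deviation types and learning for hindsight rationality in extensive-form games. ICML, 2021.
- M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoretical Computer Science, 2007.
- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024a.
- B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024b.
- R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. ICS, 2011.
- Z. Song, S. Mei, Y. Bai. Sample-efficient learning of correlated equilibria in extensive-form games. NeurIPS, 2022.
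- B. von Stengel, F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. Mathematics of Operations Research, 2008.
- B. H. Zhang, T. Sandholm. Subgame solving without common knowledge. NeurIPS, 2021.
- B. H. Zhang, T. Sandholm. On the outcome equivalence of extensive-form and behavioral correlated equilibria. AAAI, 2024.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

# Appendix

## A Proofs for Section 4

This section proves Theorem 4.

**Cost.** Order the indices $t_{1:h}$ lexicographically, placing each prefix before its extensions. There are at most $HT^H$ of them. A call of $\mathsf{Rec}$ invokes $\mathsf{Rec}$ only at strictly earlier indices. Each trial and each playout in $\mathsf{Est}$ uses at most $2mH$ queries and calls in total. So a call of $\mathsf{Rec}$ directly makes at most $2mHT(R+A)$ queries and calls. The cost bound follows by induction along the order.

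**Local regret.** Let $\pi_i^{t_{1:h}}(\cdot\mid x)$ be the law of $\mathsf{Rec}(i,x,t_{1:h})$. Fix a player $i$, a step $h$ and a prefix $t_{1:h-1}$. Write $\pi_x^t=\pi_i^{(t_{1:h-1},t)}(\cdot\mid x)$, and define
$$w(s_h)=p_{1:h}(s_h)\prod_{h'<h}\prod_{i'\ne i}\pi_{i'}^{t_{1:h'}}\big(a_{i',h'}\mid x_{i'}(s_{h'})\big).$$
Put $w(x)=\sum_{s\in x}w(s)$ and $p(x)=\sum_{s\in x}p_{1:h}(s)$.

A trial at $x$ succeeds with probability $\alpha_x=w(x)/p(x)$, and an accepted state has law $w(\cdot)/w(x)$. Let $u_x^t(a)$ be the expected playout reward for action $a$ and index $(t_{1:h-1},t)$, starting from this law. Set $u_x^t=0$ if $w(x)=0$. The output of $\mathsf{Est}$ then has mean $(1-\beta_x)u_x^t$, where $\beta_x=(1-\alpha_x)^R$.

Feed independent outputs $\hat u^1,\dots,\hat u^T$ of $\mathsf{Est}$ to $\mathcal L$. Its $t$-th distribution has mean $\pi_x^t$ and is independent of $\hat u^t$. Take expectations in the regret guarantee, with $\rho=\varepsilon/(2H)$. This bounds $(1-\beta_x)$ times the left side of (2) by $\rho$. That side is at most $1$, so for every $\psi$,
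$$\frac1T\sum_{t=1}^T\langle\psi\diamond\pi_x^t-\pi_x^t,u_x^t\rangle\le\rho+\beta_x.\tag{2}$$
We also have $w(x)\beta_x=p(x)\alpha_x(1-\alpha_x)^R\le p(x)/R$.

**Decomposition.** Fix a modification $\phi$ of player $i$. Let $J_h$ be her expected reward if she uses $\phi$ for the first $h$ steps and follows the policy drawn by the mediator afterwards. The gain of $\phi$ is $J_H-J_0$.

Condition on $t_{1:h-1}$. Let $\mu(x,\mathbf b)$ be the probability that her recommendations along the path to $x$ are $\mathbf b\in[A]^{h-1}$ and that $\phi$ takes the actions leading to $x$. Put $\psi_{x,\mathbf b}=\phi(x,\mathbf b,\cdot)$. Neither $\mu$ nor $w$ depends on $t_h$. Hence the conditional value of $J_h-J_{h-1}$ is
$$\sum_{x,\mathbf b}\mu(x,\mathbf b)\,w(x)\cdot\frac1T\sum_{t=1}^T\langle\psi_{x,\mathbf b}\diamond\pi_x^t-\pi_x^t,u_x^t\rangle.$$
Exactly one infoset is reached at step $h$, so $\sum\mu(x,\mathbf b)w(x)=1$. The same identity against uniformly random opponents gives $\sum\mu(x,\mathbf b)p(x)=A^{(m-1)(h-1)}$. By (2),
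$$J_h-J_{h-1}\le\rho+A^{mH}/R\le\varepsilon/H.$$
Summing over $h$ proves the claim. For $K=0$, every $\psi_{x,\mathbf b}$ is constant, so external regret suffices. $\square$

## B Properties of the counter game

This section proves Lemma 5. We use two observations throughout.

- We always have $P_i\ge3\kappa$, and a leader has $P_i\ge9n\ge3n+3$.
- If $\kappa\le n$, the scores do not depend on the digits or sets at depths greater than $\kappa$.

Define the following events.

- $\mathsf{Mismatch}$: at some reached depth $k$, the sets $\tau_{1,k},\dots,\tau_{m,k}$ are not all equal.
- $\mathsf{Miss}_{i,i'}$: $f_i\le\kappa$ and $c_i\in\tau_{i,f_i}\setminus\tau_{i',f_i}$.
- $\mathsf{Stuck}$: $\kappa=n+1$, the common position $j$ is less than $N-1$, and player 1 does not hold $j+1$.
- $\mathsf{Bluff}_i$: $\kappa\le n$ and $j_{i,\kappa}\notin\tau_{i,\kappa}$.
- $\mathsf{Useful}_i$: the flag of player $i$ is useful.
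- $\mathsf{Slack}_i$: there is no $\mathsf{Mismatch}$, no player bluffs, and at least one of two conditions holds. The first is that $\max\tau_{i,k}>j_{i,k}$ for some $k<\kappa$. The second is that $\kappa\le n$ and $j_{i,\kappa}<\max_{i'}j_{i',\kappa}$.

We bound their probabilities using four deviations. Each depends only on the deviating player's own action.

**Step 1: hold everything.** Player $i$ replaces every $\tau_{i,k}$ by $\mathcal D$. The sets $C_k$ and $\hat\tau_{i,k}$ can only grow, so $\kappa$ cannot decrease. We claim that no term of (1) decreases.

Suppose first that $\kappa$ is unchanged. A leader remains a leader, and the claim for $P_i$, for the flag and for $F_{i,i'}$ follows from their definitions.

Suppose next that $\kappa$ increases. Then the digits at the old depth $\kappa$ were equal and lay outside $C_\kappa$. So $i$ did not lead, $P_i$ was $3\kappa$, and condition (b) did not hold. Now $P_i$ increases, condition (a) is preserved, and every $F_{i,i'}$ that was $1$ remains $1$.

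It remains to consider $W_{i,k}$ at a depth that was reached. Its first indicator is monotone in $C_k$, and its third becomes $1$. Its second equals $1$ exactly when some element of $\tau_{i,k}$ lies in some, but not all, of the other players' sets. This is monotone in $\tau_{i,k}$, which proves the claim.

If the sets at a reached depth $k$ are not all equal, then some player's $W_{i,k}$ increases under her deviation:

- If $m=B=2$, the player whose set is $\{0\}$ raises her first indicator.
- If $m=3$ and some element lies in exactly two sets, the remaining player raises her third indicator.
- If $m=3$ and no element lies in exactly two sets, then all second indicators are $0$, and some element lies in exactly one set. Either player who lacks it raises her second indicator.

On $\mathsf{Miss}_{i,i'}$, the deviation of player $i'$ raises $F_{i',i}$ from $0$ to $1$. On $\mathsf{Stuck}$, the deviation of player 1 raises $P_1$. Summing the expected gains over the players gives
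$$\Pr[\mathsf{Mismatch}]+\Pr[\mathsf{Stuck}]+n\sum_{i\ne i'}\Pr[\mathsf{Miss}_{i,i'}]\le m\eta.\tag{3}$$

**Step 2: withdraw a bluff.** If $j_{i,k}\notin\tau_{i,k}$ for some $k$, player $i$ takes the first such $k$ and sets her digits at depths $k,\dots,n$ to $0$. She changes nothing else.

Depth $k$ could not have been passed, so $\kappa\le k$. If $\kappa<k$, her score is unchanged. The case $\kappa=k$ is exactly $\mathsf{Bluff}_i$. There she did not lead, and $P_i$ was $3\kappa$. Since $0\in C_\kappa$, her new $P_i$ is at least $3\kappa+1$.

No term $W_{i,k'}$ or $F_{i,i'}$ decreases, and condition (a) is preserved. Condition (b) is also preserved, because under (b) another player has the largest digit at depth $\kappa$. Hence
$$\sum_i\Pr[\mathsf{Bluff}_i]\le m\eta.\tag{4}$$

**Step 3: move to the flag.** Write $(f,c)=(f_i,c_i)$. If $c\in\tau_{i,f}$ and $c>j_{i,f}$, player $i$ sets $j_{i,f}=c$ and changes nothing else. Otherwise she keeps her action. We claim that her gain is at least
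$$\mathbf 1\{\mathsf{Useful}_i\}-16n\sum_{i'\ne i}\mathbf 1\{\mathsf{Miss}_{i,i'}\}.$$
If she keeps her action, or if $f>\kappa$, then her flag was not useful and her gain is $0$. If she moves, $f\le\kappa$ and $c\notin C_f$, then her flag was not useful and some $\mathsf{Miss}_{i,i'}$ occurs. The claim then follows from $0\le U_i\le16n$. It remains to treat a move with $f\le\kappa$ and $c\in C_f$.

*Case $f<\kappa$.* She now leads at depth $f$. Each $F_{i,i'}$ is unchanged if $f_{i'}\le f$, and equals $1$ otherwise. She loses at most $3(\min(\kappa,n)-f)$ from the terms $W_{i,k}$, and at most $1$ from her flag.

- If she led before, her net gain is at least $5(\kappa-f)-3(\kappa-f)-1\ge1$.
- Otherwise, it is at least $(14n-5f)-(3n+4)-3(n-f)-1\ge6n-5\ge1$.

*Case $f=\kappa$.* If she led before, her flag was not useful, and she still leads with the same score. Suppose that she did not lead. Then $P_i$ was at most $3\kappa+1$, and no term $W_{i,k}$ or $F_{i,i'}$ decreases.

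- If another player's digit at depth $\kappa$ exceeds $c$, her flag was not useful and her new $P_i$ is $3\kappa+1$. She loses nothing.
- Otherwise, she now leads or depth $\kappa$ is now passed. Her new $P_i$ is at least $3\kappa+3$, and she loses at most $1$ from her flag. Her net gain is at least $1$.

This proves the claim. Together with (3), it gives
$$\sum_i\Pr[\mathsf{Useful}_i]\le m\eta+16m\eta=17m\eta.\tag{5}$$

**Step 4: move the flag.** If $\max\tau_{i,k}>j_{i,k}$ for some $k$, player $i$ takes the first such $k$ and sets her flag to $(k,\max\tau_{i,k})$. In her score, this affects only the indicator of a useful flag.

On $\mathsf{Slack}_i$, her new flag is useful. Indeed, $\tau_{i,k}=C_k$ at every reached depth. If the first condition of $\mathsf{Slack}_i$ holds, the new flag satisfies (a). Otherwise the second condition holds. No player bluffs, so $C_\kappa$ contains every digit at depth $\kappa$. Hence $\max\tau_{i,\kappa}\ge\max_{i'}j_{i',\kappa}>j_{i,\kappa}$, and the new flag satisfies (b).

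Her gain is therefore at least $\mathbf 1\{\mathsf{Slack}_i\}-\mathbf 1\{\mathsf{Useful}_i\}$. By (5),
$$\sum_i\Pr[\mathsf{Slack}_i]\le18m\eta.\tag{6}$$

**Step 5: conclusion.** By (3), (4) and (6), with probability at least $1-20m\eta\ge1-60\eta$, none of the events $\mathsf{Mismatch}$, $\mathsf{Stuck}$, $\mathsf{Bluff}_i$ and $\mathsf{Slack}_i$ occurs. Consider such a profile.

Suppose that $\kappa\le n$. All digits at depth $\kappa$ lie in $C_\kappa$. That depth is not passed, so they are not all equal. A player whose digit is not the largest then has $\mathsf{Slack}_i$, a contradiction.

So $\kappa=n+1$, and the players share a position $j$. Since $\mathsf{Slack}_1$ fails, player 1 holds no checkpoint above her digit at any depth. If $j<N-1$, she therefore does not hold $j+1$, and $\mathsf{Stuck}$ occurs. Hence $j=N-1$. She holds this level because depth $n$ is passed. $\square$

## C Proofs for Sections 3 and 5

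Set $d=72$ and $\delta=10^{-4}/n$. Choose an integer $\Delta=O(n^2B\log(nB))$ and a prime $q\in(6\Delta,12\Delta]$ such that
$$\delta\Delta\ge7dnB\log q.\tag{7}$$
This is possible with a large enough absolute constant in the $O(\cdot)$. Each player has $X=600\Delta^2\,2^N$ types. We regard the types of different players as distinct.

### C.1 The states

Fix a permutation $\omega_{\nu,i}$ of $[X]$ for each $\nu\in[\Delta]$ and $i\in[m]$. The state $(\nu,z)\in[\Delta]\times[X]$ gives player $i$ the type $\omega_{\nu,i}(z)$, and we say that it *contains* these $m$ types. The prior is uniform on the states. Each type lies in exactly $\Delta$ states.

**Lemma C.1** (Sparsity). *The permutations can be chosen so that, for every set $S$ of at most $2^N$ types, at most $2|S|$ states contain two or more members of $S$.*

*Proof.* Choose the permutations independently and uniformly. Fix a set $S$ of size $v$, a set of $2v$ states, and two players for each of these states. The probability that all $4v$ specified types lie in $S$ is at most $(v/X)^{4v}$. So, for $1\le v\le2^N$, a violation of size $v$ has probability at most
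$$\binom{3X}{v}\binom{\Delta X}{2v}3^{2v}\Big(\frac vX\Big)^{4v}\le\Big(\frac{27\mathrm e^3\Delta^2v}{4X}\Big)^v\le4^{-v}.$$
These bounds sum to less than one. $\square$

### C.2 Keys, tests and rewards

A *key* is a polynomial of degree less than $d$ over $\mathbb F_q$. A game $G_\sigma$ of the family is specified by a secret key $\sigma_{x,\ell}$ for each type $x$ and each level $1\le\ell\le N-1$. We set $\sigma_{x,0}=0$.

For every state, every pair of distinct types $x,x'$ in it, and all levels $\ell,\ell'$ with $|\ell-\ell'|\le1$, there is one *test* $\theta$ between $(x,\ell)$ and $(x',\ell')$. It is a linear form in two keys,
$$\theta(y,y')=\gamma_\theta\,y(z_\theta)+y'(z'_\theta),\qquad\gamma_\theta,z_\theta,z'_\theta\in\mathbb F_q\setminus\{0\}.$$
Its *answer* is $\theta(\sigma_{x,\ell},\sigma_{x',\ell'})$. Keys $y,y'$ *pass* the test if $\theta(y,y')$ equals the answer.

Each pair $(x,\ell)$ takes part in at most $6$ tests per state, hence in at most $6\Delta\le q-1$ tests in all. We give it a different evaluation point in each of them. The multipliers $\gamma_\theta$ are fixed in Lemma C.2.

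An action consists of a position $j$, a flag, and a submitted key for each of the $n(B-1)$ checkpoints of $j$. By convention, every action also submits the key $0$ for level $0$. The number of actions is
$$A_0=B^n\cdot nB\cdot q^{dn(B-1)}\le q^{dnB}=2^{O(nB\log(nB))}.$$

The reward of player $i$ is $U_i/(16n)$, where (1) is evaluated using the tests of the current state:

- $\hat\tau_{i,k}$ consists of $0$ and the checkpoints at depth $k$ at which her key passes the test with some other player's key for the same level.
- $C_k=\bigcap_i\hat\tau_{i,k}$.
- When $\kappa=n+1$, she is counted as holding $j+1$ if her key for $j+1$ passes the test with some other player's key for $j$.

The rewards lie in $[0,1]$. At each state, they depend on $\sigma$ only through the answers to that state's tests.

An action of type $x$ has an *image* in the counter game. The image has the same position and flag, and holds exactly the checkpoints $\ell$ whose submitted key is correct, that is, equal to $\sigma_{x,\ell}$.

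A *pure profile* assigns an action to every type. Under a pure profile, call a state *faulty* if one of its tests is passed by two submitted keys that are not both correct. Correct keys always pass. So at a state that is not faulty, the scores equal the counter game scores of the images. For the case $\kappa=n+1$, this uses that every player's key for level $j$ is then correct.

**Lemma C.2** (Incorrect keys rarely pass). *The multipliers can be chosen so that, for every $\sigma$ and every pure profile, at most a $\delta$ fraction of the states are faulty.*

*Proof.* Call a submitted key minus the correct key its *error*. Keys with errors $\xi,\xi'$ pass a test exactly when $\gamma_\theta\xi(z_\theta)+\xi'(z'_\theta)=0$. So faultiness depends only on the positions and the errors. There are at most $A_0^{3X}$ assignments of these. Fix one, and choose the multipliers independently and uniformly. A fault can arise in two ways.

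First, we may have $\xi(z_\theta)=\xi'(z'_\theta)=0$ although one of the errors is nonzero. Each type has fewer than $nB$ nonzero errors. Each of these has fewer than $d$ roots, and each root belongs to at most one test. By (7), this affects at most $3XnBd\le\delta\Delta X/2$ states.

Second, the test may pass although the two values are not both zero. This has probability at most $1/(q-1)$. At most $9nB$ tests of a state involve two submitted keys. So each state is affected with probability at most $9nB/(q-1)\le\delta/12$, independently of the other states. The probability that at least $\delta\Delta X/2$ states are affected is at most
$$(\mathrm e/6)^{\delta\Delta X/2}\le2^{-\delta\Delta X/2}<A_0^{-3X},$$
where the last step uses (7). A union bound over the assignments completes the proof. $\square$

We fix the permutations, points and multipliers from now on. They do not depend on $\sigma$.

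**Lemma C.3** (Every equilibrium reveals the last key). *In any $\delta$-approximate $1$-EFCE of $G_\sigma$, the recommendation to a uniformly random type $x$ of player 1 submits $\sigma_{x,N-1}$ for level $N-1$ with probability at least $2/3$.*

*Proof.* View the equilibrium as a distribution over pure profiles. Draw a pure profile and a state, and take the images of the $m$ actions at that state. This defines a distribution over profiles of the counter game.

Every map on counter game actions is realized by a modification in $G_\sigma$. The modification takes the image of the recommendation, applies the map, and plays an action with the resulting image. It is allowed to depend on $\sigma$, because the equilibrium condition covers all modifications.

Lemma C.2 applies to both the original and the modified profile. So no map gains more than $\eta=16n(\delta+2\delta)=48\cdot10^{-4}$ in the counter game. Since $60\eta<1/3$, Lemma 5 gives the claim. $\square$

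### C.3 The last key is hidden

**Lemma C.4** (Hiding). *Let $E$ be a set of fewer than $2^N$ states, and let $x^\ast$ be any type. As a linear form in $\sigma$, the value $\sigma_{x^\ast,N-1}(0)$ is not in the span of the answers to the tests of $E$.*

*Proof.* Suppose that it is a linear combination of these answers. Call a test *active* if its coefficient is nonzero. Call a pair $(x,\ell)$ with $\ell\ge1$ *active* if it equals $(x^\ast,N-1)$ or takes part in an active test.

For an active pair, consider the part of the identity that involves $\sigma_{x,\ell}$. It is a nontrivial linear relation among evaluations at distinct points, valid for all polynomials of degree less than $d$. By interpolation, it has at least $d+1$ terms. At most one of them is the target $\sigma_{x^\ast,N-1}(0)$. So every active pair takes part in at least $d=72$ active tests, and these belong to at least $12$ different states of $E$.

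For $\ell\ge1$, let $S_\ell$ be the set of types $x$ such that $(x,\ell')$ is active for some $\ell'\ge\ell$. Then $S_1\supseteq\dots\supseteq S_{N-1}\ni x^\ast$. A state contains at most three types, so $12|S_1|\le3|E|$. Hence $|S_1|<2^{N-2}$.

Now let $\ell\ge2$. A test joins levels that differ by at most one. So each type of $S_\ell$ lies in at least $12$ states that contain another type of $S_{\ell-1}$. By Lemma C.1, at most $2|S_{\ell-1}|$ states contain two or more types of $S_{\ell-1}$. Therefore
$$12|S_\ell|\le3\cdot2|S_{\ell-1}|.$$
It follows that $|S_1|\ge2^{N-2}|S_{N-1}|\ge2^{N-2}$, a contradiction. $\square$

### C.4 Proof of Theorem 6

The size bounds were established above. Suppose that a mediator of cost less than $2^N$ implements a $\delta$-approximate $1$-EFCE in every $G_\sigma$. Draw $\sigma$ uniformly, and run the mediator on a uniformly random type $x$ of player 1. We may let each query reveal all test answers of one state, since these determine its reward table.

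Fix $x$ and all randomness other than $\sigma$. A given transcript occurs exactly when the answers on its queried states take the recorded values. So, conditionally on the transcript, $\sigma$ is uniform on the affine subspace defined by those answers. By Lemma C.4, $\sigma_{x,N-1}(0)$ is then uniform on $\mathbb F_q$.

The mediator therefore submits $\sigma_{x,N-1}$ for level $N-1$ with probability at most $1/q$. This contradicts Lemma C.3. $\square$

### C.5 Proofs of Theorem 3 and Corollary 7

**Parameters.** Take three players, $n=\lfloor10^{-4}/\varepsilon\rfloor$ and $B=\lfloor(\log A)^{1/4}\rfloor$. Then $\varepsilon\le\delta$ and $n\le(\log A)^{1/2}$. For sufficiently small $\varepsilon$,
$$\log A_0=O\big((\log A)^{3/4}\log\log A\big)\le\log A,\qquad2\Delta\le(\log A)^2,\qquad N=(\log A)^{\Omega(1/\varepsilon)}.$$
We enlarge each action set to size $A$ by adding copies of one action. Identifying the copies turns an approximate equilibrium of the enlarged game into one of $G_\sigma$ with the same error.

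**Proof of Theorem 3.** For the lower bound, add $m-3$ players and $H-1$ steps that do not affect any reward. For $K\ge1$, every modification of the first action is allowed. So the first step of an $\varepsilon$-approximate $K$-EFCE gives an $\varepsilon$-approximate $1$-EFCE of $G_\sigma$. Theorem 6 yields $\log Q_K\ge N$.

For the upper bounds, Theorem 4 gives $\log Q_K=O\big(T^H\log(AT/\varepsilon)\big)$ for fixed $m$ and $H$. Since $1/\varepsilon\le\log A$, Fact 1 allows $T=(\log A)^{O(1/\varepsilon)}$ for every $K$, and $T=O(\log^2A)$ for $K=0$. $\square$

**Proof of Corollary 7.** Make each type of $G_\sigma$ a separate player, whose payoff is her average reward over the $\Delta$ states that contain her. Two players are neighbors if they share a state, so the degree is at most $2\Delta$.

The gain of a modification in $G_\sigma$ is the average of its gains at the individual types. Hence an $\varepsilon$-correlated equilibrium of this network game is an $\varepsilon$-approximate $1$-EFCE of $G_\sigma$.

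Draw $\sigma$, a type $x$ of player 1, and a round in $[T]$ uniformly. By the hypothesis and Lemma C.3, the action of $x$ in that round submits $\sigma_{x,N-1}$ for level $N-1$ with probability at least $1/3$.

This action depends on $\sigma$ only through the payoff functions of the players within distance $T-1$ of $x$. These are determined by the answers on a fixed set of at most $\Delta(2\Delta+1)^{T-1}\le(3\Delta)^T$ states. If $(3\Delta)^T<2^N$, Lemma C.4 bounds the same probability by $1/q<1/3$. Therefore
$$T\ge\frac{N}{\log(3\Delta)}=(\log A)^{\Omega(1/\varepsilon)}.\qquad\square$$
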